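# Non-Negative Column Subset Selection with L₁ Error: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bhaskara and Lattanzi on non-negative column subset selection under $\ell_1$ error, with a stronger guarantee. Let $A,B$ be non-negative matrices and let $0<\delta\le1$. A deterministic greedy algorithm, polynomial in the input size and $1/\delta$, reconstructs $B$ from at most $\lceil 4k/\delta^2\rceil$ columns of $A$ with non-negative coefficients. Its error exceeds that of the best non-negative reconstruction from $k$ columns by at most $\delta\|B\|_1$. The analysis rests on one scalar estimate, which follows from the triangle inequality and Cauchy–Schwarz.

**Keywords and phrases** Column subset selection, sparse regression, $\ell_1$ error, oblivious rounding

## 1 Introduction

A common way to summarize data is to express every data point through a few vectors taken from a given collection. When some entries may be badly corrupted, the $\ell_1$ norm is a natural measure of the error. When the data are counts or intensities, it is also natural to require non-negative vectors and coefficients. Bhaskara and Lattanzi [1] studied the resulting problem.

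▶ **Problem 1** (Non-negative column subset selection). *The input consists of non-negative matrices $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times m}$ and an integer $1\le k\le d$. Minimize $\|B-AX\|_1$ over all $X\ge0$ with at most $k$ non-zero rows.*

The non-zero rows of $X$ specify the selected columns of $A$. We write $\mathrm{OPT}$ for the minimum. The main theorem of [1] (Theorem 4 there) says that if $\mathrm{OPT}\le\epsilon\|B\|_1$, then one can efficiently find $O(k\log(1/\delta)/\delta^2)$ columns with error $O(\sqrt{\epsilon+\delta})\|B\|_1$. Our aim is to prove this more simply.

**Sparse regression.** The proof in [1] first treats the case of a single target vector.

▶ **Problem 2** (Non-negative sparse regression). *For a non-negative matrix $A$ and a non-negative vector $b$, minimize $\|b-Ax\|_1$ over all $x\ge0$ with at most $k$ non-zero entries.*

For this problem, Bhaskara, Suresh and Zadimoghaddam [2] had earlier obtained error $\delta\|b\|_1$ with sparsity $O(k/\delta^3)$. They assume that an exact solution exists, or one satisfying a coordinate-wise relaxation of exactness. Our argument works entry by entry, so it treats both problems at once.

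**Further related work.** For $B=A$ with arbitrary signs, Song, Woodruff and Zhong [10] and Mahankali and Woodruff [7] give multiplicative guarantees relative to the best rank-$k$ approximation. Their approximation factors grow with $k$ and their coefficients may be negative, so these results are incomparable with the additive bounds considered here.

Our proof uses classical ideas. Sparsifying a combination by sampling its terms is Maurey's method [8], which has greedy versions in uniformly smooth spaces [5, 6]. Our potential is a pessimistic estimator in the sense of Raghavan [9]. Choosing an estimator that does not depend on the unknown optimum is Young's *oblivious rounding* [11], and our algorithm is an instance of that method. The smoothing $\sqrt{u^2+c}$ of $|u|$ is standard [3], and smoothed norms are used for sparse convex approximation in [4].

**Notations.** For a matrix $M$, we write $M_\ell$ for column $\ell$, $M^{(j)}$ for row $j$, and $\|M\|_1=\sum_{i,\ell}|M_{i\ell}|$. The number of non-zero entries is $\mathrm{nnz}(M)$, and $[d]=\{1,\dots,d\}$. Matrix inequalities are entry-wise. Inputs to algorithms are rational.

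### 1.1 Our results

We first state the bound for vectors.

▶ **Theorem 3.** *Given an instance of Problem 2 and $0<\delta\le1$, one can find $y\ge0$ with at most $\lceil4k/\delta^2\rceil$ non-zero entries and $\|b-Ay\|_1\le\mathrm{OPT}+\delta\|b\|_1$, in deterministic time polynomial in the input size and $1/\delta$.*

This is the case $m=1$ of our main result.

▶ **Theorem 4.** *Given an instance of Problem 1 and $0<\delta\le1$, one can find $Y\ge0$ with at most $\lceil4k/\delta^2\rceil$ non-zero rows and*
$$\|B-AY\|_1\le \mathrm{OPT}+\delta\|B\|_1,$$
*in deterministic time polynomial in the input size and $1/\delta$.*

Theorems 3 and 4 of [1] follow, with a smaller number of columns.

▶ **Corollary 5.** *Suppose that $\mathrm{OPT}\le\epsilon\|B\|_1$ in Problem 1. For every $\delta>0$, one can find $Y\ge0$ with $O(k/\delta)$ non-zero rows and $\|B-AY\|_1\le\sqrt{2(\epsilon+\delta)}\,\|B\|_1$, in deterministic time polynomial in the input size and $1/\delta$.*

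**Proof.** If $\delta>1/2$, take $Y=0$. Otherwise apply Theorem 4 with a rational accuracy in $[\sqrt\delta/2,\sqrt\delta]$. Since $X=0$ is feasible, $\mathrm{OPT}\le\min(\epsilon,1)\|B\|_1\le\sqrt\epsilon\,\|B\|_1$. Finally, $\sqrt\epsilon+\sqrt\delta\le\sqrt{2(\epsilon+\delta)}$. ◀

### 1.2 Error bounds and comparison with prior work

For $0<\epsilon\le 1$, taking $\delta=\epsilon$ in Theorem 4 gives error $2\epsilon\|B\|_1$ with $O(k/\epsilon^2)$ columns. Thus the loss from $\epsilon$ to $\sqrt\epsilon$ is unnecessary, which answers a question in [1, Section 1.1]. In [2] it is conjectured that the best sparsity efficiently achievable at relative error $\delta$ is $k/\delta^2$, up to logarithmic factors in $1/\delta$. Theorem 3 gives the upper bound in that conjecture. We prove no lower bound.

The proof in [1] is the only earlier proof of their theorem that we know. We keep its outline of greedily adding rank-one matrices $A_jz$. As in both [1] and [2], our potential measures each entry on the scale of the corresponding target entry.

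The simplification is in the analysis. The proof in [1] uses a modified relative entropy. It discards small coefficients, truncates the remaining vectors, linearizes a logarithm, and corrects for the total weight in an averaging argument. It then returns to $\ell_1$ through Pinsker's inequality, and handles matrices through a linear program that encodes the truncation. Here the averaging argument is the single estimate (3), the final potential is exactly a multiple of the $\ell_1$ error, and each greedy step consists of one-dimensional searches.

## 2 Column selection under noise

We may assume that $B\ne0$. We may also assume that every non-zero column of $A$ has unit $\ell_1$ norm, since rescaling a column of $A$ is undone by rescaling a row of $X$.

For the analysis, fix an optimal $X$ whose rows vanish at the zero columns of $A$. Let $S$ be a set of exactly $k$ indices containing all its non-zero rows, so that $AX=\sum_{j\in S}A_jX^{(j)}$. Replacing a column of $X$ by zero cannot reduce the error, so $\|B_\ell-AX_\ell\|_1\le\|B_\ell\|_1$. Hence $X_{j\ell}\le\|AX_\ell\|_1\le2\|B_\ell\|_1$, and every $kX^{(j)}$ lies in the box of row vectors
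$$Z=\{z\in\mathbb R^{1\times m}:\ 0\le z_\ell\le2k\|B_\ell\|_1\text{ for all }\ell\}.$$

If we knew $X$, we could approximate $AX$ by averaging copies of $kA_jX^{(j)}$, with $j$ drawn uniformly from $S$. The algorithm competes with this random process. For a real $n\times m$ matrix $R$ and an integer $s\ge0$, define
$$\Phi_s(R)=\sum_{i,\ell}\sqrt{R_{i\ell}^2+sk\,B_{i\ell}^2}.\tag{1}$$
Here $R$ is the error accumulated so far, and $skB_{i\ell}^2$ is an allowance for the variance of $s$ further rounds. The potential does not involve $X$, and it satisfies
$$\Phi_0(R)=\|R\|_1,\qquad \Phi_s(0)=\sqrt{sk}\,\|B\|_1.\tag{2}$$

> **Algorithm 1**
>
> Set $T=\lceil4k/\delta^2\rceil$, $R=0$ and $Y=0$.
>
> For $s=T-1,T-2,\dots,0$:
>
> 1. Find $(j,z)\in[d]\times Z$ minimizing $\Phi_s(R+B-A_jz)$, up to an additive error $\frac\delta2\|B\|_1$.
> 2. Replace $R$ by $R+B-A_jz$, and add $z/T$ to row $j$ of $Y$.
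>
> Return $Y$.

Section 3 implements Step 1 in polynomial time. The error bound comes from the following lemma.

▶ **Lemma 6** (Potential change). *For every real $n\times m$ matrix $R$ and every $s\ge0$,*
$$\frac1k\sum_{j\in S}\Phi_s\big(R+B-kA_jX^{(j)}\big)\le\Phi_{s+1}(R)+\mathrm{OPT}.$$

We deduce the theorem before proving the lemma.

**Proof of Theorem 4.** The output $Y$ is non-negative and has at most $T$ non-zero rows. The final value of $R$ is $T(B-AY)$.

Each pair $(j,kX^{(j)})$ with $j\in S$ is a candidate in Step 1. By Lemma 6, if round $s$ changes $R$ to $R'$, then
$$\Phi_s(R')\le\Phi_{s+1}(R)+\mathrm{OPT}+\tfrac\delta2\|B\|_1.$$
Summing over the $T$ rounds and using (2) gives
$$T\,\|B-AY\|_1\le\sqrt{Tk}\,\|B\|_1+T\big(\mathrm{OPT}+\tfrac\delta2\|B\|_1\big).$$
Divide by $T$ and use $\sqrt{k/T}\le\delta/2$. ◀

### 2.1 Analyzing the potential change

**Proof of Lemma 6.** Let $j$ be uniformly random in $S$. Fix an entry $(i,\ell)$ and write
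$$x=R_{i\ell},\qquad b=B_{i\ell},\qquad r=(AX)_{i\ell},\qquad \varphi(u)=\sqrt{u^2+skb^2}.$$
The $k$ numbers $A_{ij}X_{j\ell}$, for $j\in S$, are non-negative and sum to $r$. We can therefore write $kA_{ij}X_{j\ell}=r\xi$, where the random variable $\xi$ satisfies $0\le\xi\le k$ and $\mathbb E\,\xi=1$. (If $r=0$, take $\xi=1$.) In particular, $1-\xi$ has mean zero and $\mathbb E(1-\xi)^2=\mathbb E\,\xi^2-1\le k$.

The function $\varphi$ is 1-Lipschitz, by the triangle inequality in the plane. We use this to replace $r\xi$ by $b\xi$, and then apply Cauchy–Schwarz:
$$
\begin{aligned}
\mathbb E\,\varphi(x+b-r\xi)
&\le \mathbb E\,\varphi\big(x+b(1-\xi)\big)+|b-r|\,\mathbb E\,\xi\\
&\le \sqrt{x^2+b^2\,\mathbb E(1-\xi)^2+skb^2}+|b-r|\\
&\le \sqrt{x^2+(s+1)kb^2}+|b-r|.
\end{aligned}\tag{3}
$$
Now sum over all entries. The terms $|b-r|$ add up to $\|B-AX\|_1=\mathrm{OPT}$. ◀

## 3 Implementing each iteration

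It remains to carry out Step 1. We restrict $z$ to a grid in $Z$ by requiring
$$z_\ell\in\tfrac\delta4\|B_\ell\|_1\cdot\{0,1,\dots,\lfloor8k/\delta\rfloor\}\qquad\text{for every }\ell.$$
Rounding a point $z\in Z$ down to this grid moves $A_jz$ by at most $\frac\delta4\|B\|_1$ in the $\ell_1$ norm. Since $\Phi_s$ is 1-Lipschitz in that norm, the restriction increases the minimum by at most $\frac\delta4\|B\|_1$.

For fixed $j$, the objective separates over the coordinates of $z$:
$$\Phi_s(R+B-A_jz)=\sum_\ell f_{j\ell}(z_\ell),\qquad 
f_{j\ell}(u)=\sum_i\sqrt{(R_{i\ell}+B_{i\ell}-A_{ij}u)^2+skB_{i\ell}^2}.$$
We minimize each $f_{j\ell}$ by trying its $O(k/\delta)$ grid values, and then take the best $j$. We compute each square root to within $\delta\|B\|_1/(8nm)$. Every objective value is then correct to within $\frac\delta8\|B\|_1$, so the chosen pair loses at most another $\frac\delta4\|B\|_1$. The total loss is at most $\frac\delta2\|B\|_1$, as Step 1 requires.

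A round uses $O(dnmk/\delta)$ arithmetic operations and approximate square roots. Each $R_{i\ell}$ is always an integer combination of $B_{i\ell}$ and the numbers $\frac\delta4A_{ij}\|B_\ell\|_1$, with coefficients of size $O(Tk/\delta)$. All numbers therefore have polynomial bit length, which establishes the running time in Theorem 4.

▶ **Remark.** Suppose that exact arithmetic and square roots have unit cost. Each $f_{j\ell}$ is convex, so binary search can replace the scan. Also, only its terms with $A_{ij}\ne0$ depend on $u$. A round then costs $O\big(m(\mathrm{nnz}(A)+n+d)\log(2k/\delta)\big)$ operations. For $m=1$, a round in [1] costs $O(\mathrm{nnz}(A))$, without the logarithmic factor. On the other hand, we reach their error bound in $O(k/\delta)$ rounds instead of $O(k\log(1/\delta)/\delta^2)$.

## 4 Conclusion

For non-negative matrices and coefficients, a greedy algorithm comes within $\delta\|B\|_1$ of the best $k$-column error using $O(k/\delta^2)$ columns. The reason is that a uniformly random one of $k$ non-negative numbers has variance at most $k$ times its squared mean. The potential (1) applies this fact in every entry without knowing the optimal columns. The guarantee remains additive, and we leave open whether the dependence on $\delta$ is optimal under standard complexity assumptions.
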